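# The Return of the Flops: Complex Double-Word Arithmetic without Double-Word Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each component of a complex double-word (DW) product has the form $AD+BC$. The algorithms analysed by Stloukal and Jézéquel form $AD$ and $BC$ as DW numbers and then add them, at a cost of 42 to 72 operations per complex multiplication and 97 to 135 per division. We show that these intermediate products are not needed. Using fused multiply-adds, we obtain branch-free multiplication in 30 or 34 operations and division in 44 or 66. The outputs are normalized, with componentwise relative error at most $(\alpha\kappa+\beta)u^2+O(\kappa u^3)$, where $u$ is the unit roundoff and $\kappa$ is the condition number of the sum. We also determine the least possible $\alpha$ for each multiplication algorithm. It is $9/2$ for five of the six earlier variants, $6$ for the sixth, $13/2$ for our 30-operation algorithm, and $15/4$ for our 34-operation algorithm. The latter, and the 66-operation division built on it, are thus cheaper than all those variants and have a smaller worst-case error under strong cancellation. Our bounds at $\kappa=1$ are larger than the earlier ones, and for the 44-operation division our bound has $\alpha=\beta=69$. All results assume binary rounding to nearest with ties to even, exclude underflow and overflow, and are asymptotic as $u\to0$.

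## 1 Introduction

On many current GPUs, FP32 throughput is so much higher than FP64 throughput that a pair of FP32 numbers can be faster than one FP64 number. Such double-word arithmetic is also a standard way to go beyond FP64. In both uses, the number of native operations behind each double-word operation largely determines the cost.

For real numbers, the basic algorithms go back to Dekker [2], and rigorous error bounds are given in [3, 4]. Zhang and Aiken [5] found a more accurate addition, Madd. Yang et al. [6] showed that a product need not be normalized before it is added. Stloukal and Jézéquel [1] recently extended this analysis to complex numbers. They compare six multiplication variants and twelve division variants, and observe that the errors of the double-word products are amplified by cancellation whichever addition is used.

All eighteen variants first compute products as double-word numbers and then pass them to a general-purpose addition. We ask whether the products have to be formed at all, and whether accuracy under cancellation must suffer if they are not. Both answers are negative. Our contributions are the following, with all bounds understood to leading order under the assumptions of Section 2.

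- We evaluate $AD+BC$ in 15 or 17 operations, against 21 to 36 in [1], with relative error $O(\kappa u^2)$. We split the rounded sum exactly into two parts, one near each product. One fused multiply-add (FMA) per product then recovers both its own rounding error and its share of the error of the sum.
- We find the exact worst-case coefficient of $\kappa u^2$ for both algorithms and for all six variants of [1]. The 17-operation algorithm has the smallest coefficient of the eight.
- We give a 66-operation division with that same coefficient. We also give a 44-operation division that forms neither a double-word numerator nor a double-word denominator, and prove that its componentwise relative error is still $O(\kappa u^2)$.

Section 2 fixes the notation and introduces the splitting. Section 3 proves one-sided error bounds for products. Sections 4 and 5 treat multiplication and division. Section 6 discusses related work, and Section 7 concludes. The worst-case inputs are in Appendix A.

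## 2 Notation and preliminaries

### 2.1 Notation

Let $\mathbb F$ be the set of binary floating-point numbers of precision $p$ with unbounded exponent range, and let $u=2^{-p}$. We write $\mathrm{RN}$ for rounding to nearest with ties to even, and $\mathrm{FMA}(a,b,c)=\mathrm{RN}(ab+c)$. An addition, multiplication, division or FMA counts as one operation (flop), and sign changes are free. Throughout, $p$ is sufficiently large, and the constants in $O(\cdot)$ do not depend on $p$ or on the inputs.

Besides $|\mathrm{RN}(t)-t|\le u|t|$, we use three elementary facts, in which $V$ is any power of two.

- **(F1)** If $|t|\le 2uV$, then $|\mathrm{RN}(t)-t|\le u^2V$.
- **(F2)** Every multiple of $2u^2V$ of magnitude at most $2uV$ is in $\mathbb F$. Every element of $\mathbb F$ of magnitude at least $uV$ is a multiple of $2u^2V$.
- **(F3)** A multiple of $u^2V$ with magnitude in $[uV,2uV]$ either is in $\mathbb F$ or rounds to a multiple of $4u^2V$.

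A double-word number $A=a_h+a_\ell$, with $a_h,a_\ell\in\mathbb F$, is *normalized* if $a_h=\mathrm{RN}(A)$. The inputs $A,B,C,D$ are always normalized. For a nonzero sum $AD+BC$, let
$$\kappa=\frac{|AD|+|BC|}{|AD+BC|}.$$
For a component of a complex quotient, $\kappa$ refers to the sum in its numerator.

The *cancellation constant* of an algorithm is the infimum of those $\alpha$ for which, for some constant $\beta$, the relative error is always at most $(\alpha\kappa+\beta)u^2+O(\kappa u^3)$.

### 2.2 Error-free transformations

TwoSum (6 flops) returns a rounded sum together with its exact error, which is always in $\mathbb F$ [7]. $\mathrm{FastTwoSum}(s,w)$ (3 flops) does the same if $|s|\ge|w|$ [2], or if $s$ is a multiple of the unit in the last place of $w$ [6, Lemma 3.1]. In these cases its output is normalized.

We use two classical lemmas for $x,y\in\mathbb F$. Sterbenz's lemma says that $x+y\in\mathbb F$ if $x$ and $y$ have opposite signs and their magnitudes are within a factor of two. Dekker's lemma says that $\mathrm{RN}(x+y)-x\in\mathbb F$ if $|x|\ge|y|$.

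Our algorithms use only the first half of TwoSum.

> **Algorithm 1: Split$(x,y)$**, 3 flops
> 1. $s\leftarrow\mathrm{RN}(x+y)$; $\ x'\leftarrow\mathrm{RN}(s-y)$; $\ y'\leftarrow\mathrm{RN}(s-x')$
> 2. return $(s,x',y')$

The next two lemmas restate known properties [6, 7] in the form we need.

**Lemma 2.1.** *Let $\sigma=x+y-s$. Then $x'+y'=s$, $\ y-y'\in\mathbb F$, $\ |y-y'|\le|\sigma|$ and $|x-x'|\le2|\sigma|$.*

*Proof.* If $\sigma=0$, or if $|y|\ge|x|$, then $s-y\in\mathbb F$, so $x'=s-y$ and $y'=y$. Otherwise, Sterbenz's lemma shows that $x$ and $y$ have the same sign or that $|y|<|x|/2$. Hence $|s|\ge|y|$, and Dekker's lemma gives $s-x'\in\mathbb F$. Thus $x'+y'=s$ in all cases.

It follows that $y-y'=x'-(s-y)$ is the error of a floating-point subtraction, so it is in $\mathbb F$. Since $x\in\mathbb F$, its magnitude is at most $|x-(s-y)|=|\sigma|$. Finally, $x-x'=\sigma-(y-y')$. ∎

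**Lemma 2.2.** *If $x,y,w\in\mathbb F$, $s=\mathrm{RN}(x+y)$ and $|w|\le(|x|+|y|)/4$, then $\mathrm{FastTwoSum}(s,w)$ is error-free.*

*Proof.* Assume $|x|\ge|y|$, so that $|w|\le|x|/2$. If $|s|<|w|$, then $|x+y|<|x|/2$, and hence $|y|>|x|/2\ge|w|$. Then $x$, $y$ and $s$ are multiples of the unit in the last place of $w$. ∎

### 2.3 Existing variants

The six multiplication variants of [1] compute both products with DWTimesDW2 [3], recalled as *Times* in Section 3. The products are either normalized (N) or left unnormalized (U), and are added by one of the algorithms Sloppy, Accurate and Madd.

Sloppy computes $(s,e)=\mathrm{TwoSum}(x_h,y_h)$ and returns $\mathrm{FastTwoSum}\bigl(s,\mathrm{RN}(e+\mathrm{RN}(x_\ell+y_\ell))\bigr)$.

We need only one property of Accurate and Madd. On these products, their calls to FastTwoSum are error-free [1, Section 4.1]. If $x_h+y_h\in\mathbb F$, both therefore reduce to the algorithm DWPlusFP, applied to $\mathrm{TwoSum}(x_\ell,y_\ell)$ and $x_h+y_h$. Their relative error is then at most $2u^2+O(u^3)$ [3].

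## 3 One-sided error bounds for products

Under cancellation, the worst case requires one product to be too large in magnitude and the other too small. We therefore bound the two directions separately.

After sign changes and scaling by powers of two, we may assume $a_h,d_h\in[1,2)$, so that $|a_\ell|,|d_\ell|\le u$. Put $\Pi=a_hd_h$. Let $U=1$ if $\Pi\le2-4u$, and $U=2$ otherwise. Then $U\le\Pi+4u$ and $\Pi<2U$. With
$$m=\mathrm{RN}\bigl(\mathrm{RN}(a_hd_\ell)+a_\ell d_h\bigr),$$
we consider three approximations $x+f$ of $AD$:

| scheme | $x$ | $f$ |
|---|---|---|
| Times | $\mathrm{RN}(\Pi)$ | $\mathrm{RN}(\Pi-x+m)$ |
| Chain | $\mathrm{RN}(\Pi)$ | $\mathrm{RN}\bigl(\mathrm{RN}(\Pi-x+a_hd_\ell)+a_\ell d_h\bigr)$ |
| Fold | $\mathrm{RN}(\Pi+m)$ | $\mathrm{RN}\bigl(\mathrm{RN}(\Pi-x)+m\bigr)$ |

In all three, $\Pi-x$ is a multiple of $4u^2$. Define
$$E=\frac{x+f-AD}{u^2},\qquad E_m=\frac{\Pi+m-AD}{u^2},\qquad \lambda=\frac{a_\ell d_\ell}{u^2},\qquad \mu=\frac{a_hd_\ell+a_\ell d_h}{u}.$$

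**Lemma 3.1.**

- (a) *If $\lambda<0$, then $|\mu|+|\lambda|\le\Pi$.*
- (b) *We have $|m|\le4u$, and $|m|\le3u$ if $U=1$. Moreover, $\Pi+m\le2U-u$.*
- (c) *If $|m|\ge2u$, then $-4\le E_m\le3$.*
- (d) *If $|m|<2u$, then $|E_m|\le3$ and $E_m\le1+\Pi+u$. If $|m|<u$, then also $|E_m|\le5/2$.*

*Proof.* (a) By symmetry, assume $a_h|d_\ell|\ge d_h|a_\ell|$. The two terms of $\mu$ have opposite signs, so
$$|\mu|\le a_h-|a_\ell|/u\le\Pi-|\lambda|.$$

(b) We have $|\mathrm{RN}(a_hd_\ell)|\le a_hu$, so $m$ rounds a number of magnitude at most $(a_h+d_h)u$. Now $a_h+d_h<4$, and $a_h+d_h\le1+\Pi<3$ if $U=1$. For the last claim when $U=2$, use $\Pi\le(2-2u)^2$.

For the remaining parts, write $E_m=\epsilon_1+\epsilon_2-\lambda$, where $\epsilon_1u^2$ and $\epsilon_2u^2$ are the inner and outer rounding errors in $m$. By (F1), $|\epsilon_1|\le1$ and $|\epsilon_2|\le2$. Also $|\lambda|\le1$.

(c) If $\lambda\le0$, then $|m|\le\max(a_h,d_h)u<2u$. Hence $\lambda>0$, which gives the claim.

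(d) Here $|\epsilon_2|\le1$, and $|\epsilon_2|\le1/2$ if $|m|<u$. This gives the bounds on $|E_m|$, and gives $E_m\le2\le1+\Pi$ when $\lambda\ge0$. When $\lambda<0$, combine $|\epsilon_2|\le|\mu|+u$ with (a). ∎

**Theorem 3.2.** *The following hold, with the bounds on $E$ valid up to $O(u)$.*

1. *For Times and Chain, $|f|\le4uU$, $\ |E|\le5U$ and $E\le4\Pi$.*
2. *For Times, $x+f<2U$. If $f\notin8u^2U\,\mathbb Z$, then $-4U\le E\le3\Pi$.*
3. *For Fold, $|f|\le uU+2u^2U$, $\ |E|\le4U$ and $E\le\frac72\Pi$. These bounds also hold with $f$ replaced by $f_0=\mathrm{RN}(\Pi+m-x)$, and $|f_0|\le uU$. If $f\notin2u^2U\,\mathbb Z$, then $-3U\le E\le\frac52\Pi$.*

*Proof. Times.* Let $e=\Pi-x$, so that $|e|\le uU$ and $|e+m|\le4uU$. Write $E=E_m+\epsilon$, where $|\epsilon|\le2U$ by (F1). Lemma 3.1(b) then gives $x+f<2U$.

If $|\epsilon|>U$, then $|e+m|>2uU$, so $|m|>uU$. Then $e+m$ is a multiple of $2u^2U$, and (F3) gives $f\in8u^2U\,\mathbb Z$. Thus $|\epsilon|\le U$ whenever $f\notin8u^2U\,\mathbb Z$. The bounds on $E$ now follow from three cases.

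- If $U=2$, then $|E|\le4+|\epsilon|$.
- If $U=1$ and $|m|\ge2u$, then $\epsilon=0$ by (F2), so $-4\le E\le3$.
- If $U=1$ and $|m|<2u$, then $|E|\le3+|\epsilon|$ and $E\le1+\Pi+|\epsilon|+u$.

*Chain.* If $U=2$, the two rounded quantities have magnitudes at most $4u$ and $6u$, so $|E|\le2+4+1\le4U$.

If $U=1$, both have magnitude at most $(1+a_h+d_h)u+2u^2\le4u$. Each rounding error is then at most $2u^2$, so $|E|\le5$. Moreover, $E\le4$ unless $\lambda<0$ and the second rounded quantity exceeds $2u$ in magnitude. In that case $|\mu|\ge1-O(u)$. Lemma 3.1(a) gives $|\lambda|\le\Pi-1+O(u)$, and hence $E\le3+\Pi+O(u)\le4\Pi+O(u)$.

*Fold.* Let $\rho=\Pi+m-x$. By Lemma 3.1(b), $|\rho|\le uU$.

Suppose first that $U=2$ and $|m|>2u$. Then $m$ and $\rho$ are multiples of $4u^2$, so $f_0=\rho$. Since $|\Pi-x|\le6u$, rounding $\Pi-x$ changes it by $0$ or $\pm4u^2$. The final addition is exact by (F2). Hence $f\in4u^2\mathbb Z$ and $|f-f_0|\le4u^2$. By Lemma 3.1(c), $E$ lies in $[-8,7]$, and in $[-4,3]$ when $f$ is replaced by $f_0$.

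In all other cases $|\Pi-x|\le4u$, so $\Pi-x\in\mathbb F$ and $f=f_0$. If $|m|\ge uU$, then $f=\rho\in2u^2U\,\mathbb Z$ by (F2), and $E=E_m\in[-4,3]$. If $|m|<uU$, then $|E-E_m|\le U/2$, and Lemma 3.1(d) applies. It gives $|E|\le4$ for $U=2$. For $U=1$, it gives $|E|\le3$ and $E\le\frac32+\Pi+u$. ∎

## 4 Complex double-word multiplication

### 4.1 Algorithms

Since $(A+iB)(C+iD)=(AC-BD)+i(AD+BC)$, a complex product takes two calls to either of the following algorithms for $AD+BC$.

> **Algorithm 2: ChainMulAdd$(A,D,B,C)$**, 15 flops
> 1. $x\leftarrow\mathrm{RN}(a_hd_h)$; $\ y\leftarrow\mathrm{RN}(b_hc_h)$
> 2. $(s,x',y')\leftarrow\mathrm{Split}(x,y)$
> 3. $f\leftarrow\mathrm{FMA}\bigl(a_\ell,d_h,\mathrm{FMA}(a_h,d_\ell,\mathrm{FMA}(a_h,d_h,-x'))\bigr)$
> 4. $g\leftarrow\mathrm{FMA}\bigl(b_\ell,c_h,\mathrm{FMA}(b_h,c_\ell,\mathrm{FMA}(b_h,c_h,-y'))\bigr)$
> 5. return $\mathrm{FastTwoSum}(s,\mathrm{RN}(f+g))$

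> **Algorithm 3: FoldMulAdd$(A,D,B,C)$**, 17 flops
> 1. $m\leftarrow\mathrm{FMA}(a_\ell,d_h,\mathrm{RN}(a_hd_\ell))$; $\ n\leftarrow\mathrm{FMA}(b_\ell,c_h,\mathrm{RN}(b_hc_\ell))$
> 2. $x\leftarrow\mathrm{FMA}(a_h,d_h,m)$; $\ y\leftarrow\mathrm{FMA}(b_h,c_h,n)$
> 3. $(s,x',y')\leftarrow\mathrm{Split}(x,y)$
> 4. $f\leftarrow\mathrm{RN}(\mathrm{FMA}(a_h,d_h,-x')+m)$; $\ g\leftarrow\mathrm{RN}(\mathrm{FMA}(b_h,c_h,-y')+n)$
> 5. return $\mathrm{FastTwoSum}(s,\mathrm{RN}(f+g))$

The residuals are taken against $x'$ and $y'$, which add up to $s$ exactly. The rounding error of $x+y$ therefore never has to be computed or added back.

### 4.2 Error analysis

Let $P=|AD|$, $Q=|BC|$, $M=P+Q$ and $R=|AD+BC|$, so that $\kappa=M/R$.

**Theorem 4.1.** *Algorithms 2 and 3 return normalized double-word numbers. Up to $O(\kappa u^3)$, their relative errors are at most $(10\kappa+10)u^2$ and $(9\kappa+7)u^2$, respectively.*

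*Proof.* We omit terms $O(u^2M)$ from magnitudes and $O(u^3M)$ from errors. Let $\Delta_x=|x-x'|$ and $\Delta_y=|y-y'|$. In Lemma 2.1 we have $|\sigma|\le uR$, so $\Delta_x+\Delta_y\le3uR$. The neglected product $a_\ell d_\ell$ is at most $u^2P$ in magnitude.

In Algorithm 2, the three roundings that produce $f$ act on magnitudes at most $uP+\Delta_x$, $2uP+\Delta_x$ and $3uP+\Delta_x$. Hence
$$|x'+f-AD|\le7u^2P+3u\Delta_x.$$
In Algorithm 3, the four roundings that produce $m$ and $f$ act on magnitudes at most $uP$, $2uP$, $3uP+\Delta_x$ and $uP+\Delta_x$. Hence
$$|x'+f-AD|\le8u^2P+2u\Delta_x.$$
The same bounds hold for $|y'+g-BC|$ with $Q$ and $\Delta_y$.

Since $x'+y'=s$,
$$f+g=(AD-x)+(BC-y)+\sigma+O(u^2M).$$
This is at most $u(3M+R)$ in magnitude for Algorithm 2, and at most $u(M+R)$ for Algorithm 3. Rounding it adds an error of at most $u$ times as much. By Lemma 2.2, the final FastTwoSum is error-free. The total errors are therefore at most $(10M+10R)u^2$ and $(9M+7R)u^2$. ∎

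Under cancellation, Theorem 3.2 gives much sharper bounds.

**Theorem 4.2.** *The cancellation constant $\alpha$ equals*

- *$15/4$ for Algorithm 3,*
- *$9/2$ for Sloppy/N, Accurate/N, Accurate/U, Madd/N and Madd/U,*
- *$6$ for Sloppy/U,*
- *$13/2$ for Algorithm 2.*

*For $\kappa\ge4$, the relative error is at most $\alpha(\kappa+1)u^2+O(\kappa u^3)$, plus $2u^2$ for the Accurate and Madd variants.*

*Proof.* Appendix A gives the lower bounds on the constants. Inputs with $\kappa<4$ affect only $\beta$, by Theorem 4.1 and [1, Table 1]. It remains to prove the bound for $\kappa\ge4$.

The products then have opposite signs, and $\min(P,Q)\ge\frac35L$, where $L=\max(P,Q)=(M+R)/2$. By Sterbenz's lemma, their high words add exactly. In particular, Split returns $x'=x$ and $y'=y$, so Algorithms 2 and 3 use exactly the schemes Chain and Fold.

After adjusting signs, write the approximations of $P$ and $Q$ as
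$$x+f=P+E_Pu^2,\qquad y+g=Q+E_Qu^2.$$
Let $U_P$ and $U_Q$ be the powers of two from Section 3, scaled back to the actual inputs, and let $U=\max(U_P,U_Q)$. We omit terms $O(uL)$. Thus $U\le L$, and Theorem 3.2 holds with $\Pi$ replaced by $L$. In particular, $|E_P-E_Q|\le9L$ for Times and Chain. Together with Section 2.3, this settles Accurate and Madd.

Algorithm 2, Algorithm 3 and Sloppy/U return $\pm(x-y+\mathrm{RN}(f-g))$, by Lemma 2.2. Up to sign, their error is $u^2$ times
$$\mathcal E=E_P-E_Q+\epsilon,$$
where $\epsilon u^2$ is the error in rounding $f-g$. The same holds for Sloppy/N, with the normalized low words in place of $f$ and $g$. Exchanging the two products negates $\mathcal E$, so it suffices to show that $\mathcal E\le2\alpha L$.

*Algorithm 2.* Since $|f-g|\le8uU$, we have $|\epsilon|\le4U$. Hence $\mathcal E\le13L$.

*Sloppy/U.* Again $|\epsilon|\le4U$. There are three cases.

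- If $U_P\ne U_Q$, then $\mathcal E\le5U+\frac52U+4U\le12L$.
- If $U_P=U_Q$ and $f,g\in8u^2U\,\mathbb Z$, then $\epsilon=0$ by (F2), so $\mathcal E\le9L$.
- Otherwise, Theorem 3.2(2) gives $E_P-E_Q\le8L$, so $\mathcal E\le12L$.

*Sloppy/N.* By Theorem 3.2(2), the normalized low words have magnitudes at most $uU_P$ and $uU_Q$, so $|\epsilon|\le U$. Normalization changes $f$ by a multiple of $uU_P/2$, which preserves membership in $8u^2U_P\,\mathbb Z$, and likewise for $g$. The same three cases give $\frac{17}2L$, $9L$ and $9L$.

*Algorithm 3.* Suppose first that $|f-g|\le2uU$, so that $|\epsilon|\le U$.

- If $U_P\ne U_Q$, then $\mathcal E\le4U+2U+U\le7L$.
- If $U_P=U_Q$ and $f,g\in2u^2U\,\mathbb Z$, then $\epsilon=0$, so $\mathcal E\le\frac72L+4L=\frac{15}2L$.
- Otherwise, Theorem 3.2(3) gives $E_P-E_Q\le\frac{13}2L$, so $\mathcal E\le\frac{15}2L$.

Next, suppose that $2uU<|f-g|\le2uU+2u^2U$. As ties go to even, $|\mathrm{RN}(f-g)|=2uU$. Since $|f_0-g_0|\le2uU$, the rounded difference lies between $f_0-g_0$ and $f-g$. By Theorem 3.2(3), either endpoint would give $\mathcal E\le\frac{15}2L$, and so does every value between them.

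Finally, suppose that $|f-g|>2uU+2u^2U$. Then $|f|$ and $|g|$ both exceed $uU$, so both equal the next floating-point number, $uU+2u^2U$. Thus $f-g\in\mathbb F$, $\epsilon=0$ and $\mathcal E\le\frac{15}2L$. ∎

### 4.3 Comparison of error bounds and operation counts

**Table 1.** Complex multiplication. In the first six rows, the flop counts and the bounds for all $\kappa$ are from [1].

| algorithm | flops | bound for all $\kappa$, in units of $u^2$ | cancellation constant |
|---|---|---|---|
| Madd/N | 72 | $5\kappa+2$ | $9/2$ |
| Accurate/N | 72 | $5\kappa+3$ | $9/2$ |
| Madd/U | 60 | $5\kappa+3$ | $9/2$ |
| Accurate/U | 60 | $10\kappa$ | $9/2$ |
| Sloppy/N | 54 | $8\kappa$ | $9/2$ |
| Sloppy/U | 42 | $12\kappa$ | $6$ |
| **Algorithm 3** | **34** | $9\kappa+7$ | $\mathbf{15/4}$ |
| **Algorithm 2** | **30** | $10\kappa+10$ | $13/2$ |

Algorithm 3 uses fewer than half the operations of Madd/N. For every $\kappa\ge4$, its bound $\frac{15}4(\kappa+1)u^2$ is smaller than all the bounds for the six earlier variants. At $\kappa=1$, on the other hand, our bounds are $16u^2$ and $20u^2$, against $7u^2$ to $12u^2$.

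The last column also accounts for a pattern in the experiments of [1]. For $\kappa\ge10$, five variants reached about the same maximum error, $3.31\kappa u^2$, although their bounds differ by up to a factor of two. Only Sloppy/U stood apart, at $4.53\kappa u^2$. By Theorem 4.2, those five have exactly the same cancellation constant.

## 5 Complex double-word division

### 5.1 Algorithms

Let $X=A+iB$ and $Y=C+iD\ne0$. The first algorithm evaluates $X\bar Y/|Y|^2$, sharing one reciprocal between the two components.

> **Algorithm 4: FoldDiv$(X,Y)$**, $49+3+14=66$ flops
> 1. $N_1\leftarrow\mathrm{FoldMulAdd}(A,C,B,D)$; $\ N_2\leftarrow\mathrm{FoldMulAdd}(B,C,-A,D)$; $\ S\leftarrow\mathrm{ChainMulAdd}(C,C,D,D)$
> 2. $\tau\leftarrow\mathrm{RN}(1/s_h)$; $\ \rho\leftarrow\mathrm{FMA}(-s_\ell,\tau,\mathrm{FMA}(-s_h,\tau,1))$
> 3. for $(n_h,n_\ell)=N_1$ and $N_2$:
>    - $z\leftarrow\mathrm{RN}(n_h\tau)$
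>    - $w\leftarrow\mathrm{FMA}\bigl(z,\rho,\mathrm{FMA}(n_\ell,\tau,\mathrm{FMA}(n_h,\tau,-z))\bigr)$
>    - output $\mathrm{FastTwoSum}(z,w)$

The second algorithm computes a quotient $q$ in working precision and corrects it once. The residual $X-qY$ is evaluated with Split: for $q,q'\in\mathbb F$, Algorithm 5 approximates $A-qC-q'D$.

> **Algorithm 5: Residual$(A,q,C,q',D)$**, 12 flops
> 1. $(s,x',y')\leftarrow\mathrm{Split}(-\mathrm{RN}(qc_h),a_h)$
> 2. $e_1\leftarrow\mathrm{FMA}(-q,c_h,-x')$; $\ e_2\leftarrow\mathrm{FMA}(-q',d_h,s)$
> 3. $k_1\leftarrow\mathrm{RN}(\mathrm{RN}(a_h-y')+e_1)$
> 4. $k_2\leftarrow\mathrm{FMA}(-q,c_\ell,k_1)$; $\ k_3\leftarrow\mathrm{FMA}(-q',d_\ell,k_2)$; $\ k_4\leftarrow\mathrm{RN}(k_3+a_\ell)$
> 5. return $\mathrm{RN}(k_4+e_2)$

> **Algorithm 6: ResidualDiv$(X,Y)$**, $4+6+24+4+6=44$ flops
> 1. $n\leftarrow\mathrm{FMA}(c_h,c_h,\mathrm{RN}(d_h^2))$; $\ w_1\leftarrow\mathrm{RN}(c_h/n)$; $\ w_2\leftarrow-\mathrm{RN}(d_h/n)$
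> 2. $q_1\leftarrow\mathrm{RN}(\mathrm{RN}(a_hw_1)-\mathrm{RN}(b_hw_2))$; $\ q_2\leftarrow\mathrm{RN}(\mathrm{RN}(a_hw_2)+\mathrm{RN}(b_hw_1))$
> 3. $\hat r_1\leftarrow\mathrm{Residual}(A,q_1,C,-q_2,D)$; $\ \hat r_2\leftarrow\mathrm{Residual}(B,q_2,C,q_1,D)$
> 4. $g_1\leftarrow\mathrm{FMA}(\hat r_1,w_1,-\mathrm{RN}(\hat r_2w_2))$; $\ g_2\leftarrow\mathrm{FMA}(\hat r_1,w_2,\mathrm{RN}(\hat r_2w_1))$
> 5. return $\mathrm{FastTwoSum}(q_1,g_1)$ and $\mathrm{FastTwoSum}(q_2,g_2)$

### 5.2 Error analysis

**Theorem 5.1.** *Algorithm 4 returns normalized components. The relative error of each nonzero component is at most that of its numerator plus $32u^2+O(\kappa u^3)$. Its cancellation constant is $15/4$.*

*Proof.* We work to leading order. By Theorem 4.1 with $\kappa=1$, the relative error of $S$ is at most $20u^2$.

Scale so that $s_h\in[1,2)$, and let $\rho^*=1-S\tau$. Then
$$|\rho^*|\le u\left(\frac{s_h}2+\frac1{s_h}\right)\le\frac32u.$$
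The inner FMA of step 2 is exact by (F2), and $|\rho-\rho^*|\le u^2$ by (F1). As $1/S=\tau/(1-\rho^*)$, the number $\tau(1+\rho)$ approximates $1/S$ with relative error at most $(1+\frac94)u^2$.

Write $N_j\tau=z+t$, where $|t|\le2u|z|$. The innermost FMA of step 3 is exact, and the other two have errors at most $2u^2|z|$ and $\frac72u^2|z|$. The neglected term $t\rho$ is at most $3u^2|z|$. FastTwoSum is error-free because $|w|\le|z|$. Steps 2 and 3 thus contribute less than $12u^2$.

The output is therefore $(N_j/|Y|^2)(1+\delta)$ with $|\delta|\le32u^2+O(u^3)$. This gives the bound, and shows that the cancellation constant is that of the numerator. ∎

The last argument applies equally to the twelve division variants of [1], which inherit their cancellation constants from Theorem 4.2.

We turn to Algorithm 6, starting with the residual.

**Lemma 5.2.** *Let $r_0=a_h-qc_h-q'd_h$, $\ r=A-qC-q'D$, $\ P=|qc_h|$ and $Q=|q'd_h|$. The output $\hat r$ of Algorithm 5 satisfies*
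$$|\hat r-r|\le(1+O(u))\Bigl(u|r_0|+u|r|+u^2\bigl(9P+9Q+|a_h|\bigr)\Bigr).$$

*Proof.* By Lemma 2.1, the subtraction $a_h-y'$ is exact, and
$$r_0=(a_h-y')+(-qc_h-x')+(s-q'd_h).$$
Hence $\hat r-r$ is the sum of the rounding errors in $e_1,e_2,k_1,\dots,k_4$ and the output.

The error $\sigma$ in Split satisfies $|\sigma|\le uQ+u|r_0|+u^2P$. Its last two terms affect only the factor $1+O(u)$. With that convention, the seven rounded quantities have magnitudes at most
$$u(P+2Q),\quad |r_0|+u(P+Q),\quad u(P+Q),\quad u(2P+Q),$$
$$u(2P+2Q),\quad u(2P+2Q+|a_h|),\quad |r|,$$
in that order. Adding these and multiplying by $u$ gives the claim. ∎

Step 4 mixes the real and imaginary residuals, so errors from a large component could swamp a small one. The next lemma rules this out.

For $z\in\mathbb C$, write $\langle z\rangle=(|\mathrm{Re}\,z|,|\mathrm{Im}\,z|)$. We compare such pairs entrywise and multiply them by the rule
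$$(s,t)(s',t')=(ss'+tt',\ st'+ts').$$
This product is associative, commutative and monotone, and $\langle zz'\rangle\le\langle z\rangle\langle z'\rangle$. Split $X=X_h+X_\ell$ and $Y=Y_h+Y_\ell$ into high and low words, and put
$$W=\langle1/Y_h\rangle,\qquad K=\langle X_h\rangle W,\qquad Z=\langle X_h/Y_h\rangle\le K,\qquad \Gamma=\langle Y_h\rangle W.$$

**Lemma 5.3.** *We have $K\Gamma\le2K+Z$ and $Z\Gamma\le K+2Z$.*

*Proof.* Write $X_h=a+ib$ and $Y_h=c+id$. By homogeneity, assume $c^2+d^2=1$. Then $\Gamma=(1,\gamma)$ with $\gamma=2|cd|$, and $K=(|ac|+|bd|,\ |ad|+|bc|)$. Therefore
$$\gamma K_2=2\bigl(d^2|ac|+c^2|bd|\bigr)\le2\max(|ac|,|bd|)\le K_1+|ac+bd|=K_1+Z_1.$$
Similarly, $\gamma K_1\le K_2+Z_2$. These two inequalities give the first claim, and together with $Z\le K$ they give the second. ∎

**Theorem 5.4.** *Algorithm 6 returns normalized components. The relative error of each nonzero component is at most $69(\kappa+1)u^2+O(\kappa u^3)$.*

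*Proof.* Let $q=q_1+iq_2$, and define $w$, $\hat r$ and $g$ likewise. In a bound of order $u^j$, the symbol $\lesssim$ omits a term $O(u^{j+1})K$. Since $K\Gamma\le3K$, multiplication by $\Gamma$ does not change the order of an omitted term.

Write $n=|Y_h|^2/(1+\nu)$, where $\nu$ is real and $|\nu|\le2u+O(u^2)$. Steps 2 and 4 multiply a complex number $v$ by $w$. Apart from $\nu$, each term undergoes at most two roundings before the final addition: the division and the product. The computed result is therefore
$$(1+\nu)\frac v{Y_h}+\zeta,\qquad \langle\zeta\rangle\le\bigl(2u+O(u^2)\bigr)\langle v\rangle W+u\langle v/Y_h\rangle.\tag{1}$$
In particular, $q=(1+\nu)X_h/Y_h+\zeta$ with $\langle\zeta\rangle\lesssim u(2K+Z)$, and $\langle q\rangle\lesssim Z$.

Let $r_0=X_h-qY_h=-\nu X_h-\zeta Y_h$ and $r=X-qY=r_0+X_\ell-qY_\ell$. By Lemma 5.3,
$$\begin{aligned}
\langle r_0\rangle W&\lesssim u\bigl(2K+(2K+Z)\Gamma\bigr)\le u(7K+4Z),\\
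\langle r\rangle W&\lesssim u(7K+4Z+K+Z\Gamma)\le u(9K+6Z),\\
\langle r/Y_h\rangle&\lesssim u\bigl(2Z+(2K+Z)+K+Z\Gamma\bigr)\le u(4K+5Z).
\end{aligned}$$
Since $X/Y=q+r/Y$, the error splits into three terms:
$$q+g-\frac XY=\frac{\hat r-r}{Y_h}+\Bigl(g-\frac{\hat r}{Y_h}\Bigr)+\Bigl(\frac r{Y_h}-\frac rY\Bigr).$$

For the first term, Lemma 5.2 gives
$$\langle\hat r-r\rangle W\lesssim u^2(16K+10Z+9Z\Gamma+K)\le u^2(26K+28Z).$$
For the second, (1) with $v=\hat r$ gives
$$\langle g-\hat r/Y_h\rangle\lesssim3u\langle r/Y_h\rangle+2u\langle r\rangle W\lesssim u^2(30K+27Z).$$
For the third, let $\theta=Y_\ell/Y_h$, so that $\langle\theta\rangle\le u\Gamma$. The term equals $(r/Y_h)(\theta-\theta^2+\cdots)$, and hence
$$\langle r/Y_h-r/Y\rangle\lesssim u^2(4K+5Z)\Gamma\le u^2(13K+14Z).$$
The three bounds add up to $69u^2(K+Z)$.

These estimates also give $|g_j|=O(u)K_j$. The magnitudes of the two rounded products that define $q_j$ add up to $(1+O(u))K_j$. By Lemma 2.2, step 5 is error-free.

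Finally, let $R_j$ be a component of $X/Y$, with condition number $\kappa$. Then $K_j=(1+O(u))\kappa|R_j|$ and $Z_j\le|R_j|+O(u)K_j$. Dividing by $|R_j|$ completes the proof. ∎

### 5.3 Comparison of error bounds and operation counts

**Table 2.** Complex division.

| algorithm | flops | bound for all $\kappa$, in units of $u^2$ | cancellation constant |
|---|---|---|---|
| smallest bound in [1] | 135 | $5\kappa+17.8$ | $9/2$ |
| cheapest in [1] | 97 | $12\kappa+25$ | $6$ |
| **Algorithm 4** | **66** | $9\kappa+39$ | $\mathbf{15/4}$ |
| **Algorithm 6** | **44** | $69\kappa+69$ | at most $69$ |

Algorithm 4 is cheaper than all twelve variants of [1] and has a smaller cancellation constant. Algorithm 6 uses fewer than half the operations of the cheapest variant, with a bound less than six times as large. It costs only two operations more than the cheapest multiplication in [1].

## 6 Related work

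### 6.1 Sums of products

Split is the first half of the TwoSum algorithm of Møller and Knuth [7]. The closest earlier idea we know of is FastTwoFMA, used by Ozaki and Koizumi for matrix multiplication (see [8, Section 3.2]). It also takes an FMA residual against the part of a sum contributed by a product. However, it needs a condition such as $|c|\ge2|ab|$ on $ab+c$, whereas Algorithms 2 and 3 allow arbitrary magnitudes and signs. Kouya [8] gives a 17-flop double-word multiply-add without such a condition, for one product rather than two.

The Chain scheme is standard in mathematical libraries. On its own, it would reduce Sloppy/U from 21 to 19 flops per component. Folding the cross terms into the high word is also a programming device for which we claim no novelty. What we add is their combination with Split and the one-sided analysis. The two-sided bound $5u^2$ for Times is due to Muller and Rideau [4].

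### 6.2 Complex floating-point arithmetic

Graillat and Ménissier-Morain [9] give error-free transformations for complex floating-point numbers. Lefèvre and Muller [10] obtain normwise bounds when one factor of a complex product has double-word components. Graillat, Muller and Ogita [11] compute $ab+cd$ with correct rounding for floating-point inputs. Our setting, with double-word inputs and outputs and componentwise errors, is that of [1].

### 6.3 Division by correction

Correcting a quotient by its residual is classical for real numbers [2, 12], and both of our divisions use this idea. Theorem 5.4 is in the spirit of Skeel's result [13] that one step of iterative refinement can give componentwise stability. Here, Lemma 5.3 removes the need for any assumption on the scaling of the components.

## 7 Conclusion

Complex double-word arithmetic does not need separately computed double-word products. Taking FMA residuals against a splitting of the rounded sum gives multiplication in 30 operations and division in 44, with normalized outputs and componentwise relative error $O(\kappa u^2)$. With 34 and 66 operations, the cancellation constant is exactly $15/4$, while it is at least $9/2$ for every variant of [1].

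These results concern operation counts and leading-order errors. We have not measured running times, and we do not claim that the counts are minimal. We have also not shown that the bounds for $\kappa<4$, or the constant $69$, are sharp.

## Appendix A. Worst-case inputs

Let $N=2^p$, $J=2^{\lfloor2p/5\rfloor}$ and $I=N/J$. For large $p$, the number $J$ is a multiple of $16$, and $J/I$ is a multiple of $2/J$ that tends to $0$. Take
$$a_h=1+1/J,\qquad d_h=1+k/I,\qquad k\in\{1,3\}.$$
Then $\Pi=1+1/J+k/I+ku$ lies halfway between two floating-point numbers. By the tie rule, $\Pi-\mathrm{RN}(\Pi)$ equals $u$ for $k=1$ and $-u$ for $k=3$.

From now on, low-order quantities are given in units of $u^2$. In these units, the floating-point spacing is $1,2,4,8$ on $[N/2,N]$, $[N,2N]$, $[2N,4N]$, $[4N,8N]$, respectively, and $2/J$ on $[I,2I]$. The table follows from
$$a_hN=N+I,\qquad d_hN=N+kJ,\qquad d_hI=I+k.$$
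In the Times and Fold rows, $\mathrm{RN}(a_hd_\ell)=\pm(N+I-2)$, and the intermediate value shown is $m$. In the Chain rows, it is the result of the inner rounding. In rows 6 and 7, $\Pi-x$ equals $N$ and $-3N$, respectively.

| row | scheme | $k$ | $d_\ell$ | $a_\ell$ | intermediate | $f$ | $\lim E$ |
|---|---|---|---|---|---|---|---|
| 1 | Times | 3 | $1-N$ | $3$ | $-N-I+6$ | $-2N-I+8$ | $4$ |
| 2 | Times | 1 | $N-1$ | $N-2I-1$ | $2N-I+J-6$ | $3N-I+J-8$ | $-5$ |
| 3 | Times | 1 | $N-1$ | $N-16$ | $2N+I+J-20$ | $3N+I+J-20$ | $-4$ |
| 4 | Chain | 3 | $2-N$ | $2$ | $-2N-I+4$ | $-2N-I+8$ | $4$ |
| 5 | Chain | 1 | $N-2$ | $N-14$ | $2N+I-4$ | $3N+I+J-20$ | $-5$ |
| 6 | Fold | 1 | $1-N$ | $N-\frac I2+J-3$ | $-\frac32I+2J-\frac32+\frac JI$ | $N-\frac32I+2J-1$ | $\frac52$ |
| 7 | Fold | 1 | $N-1$ | $N-16$ | $2N+I+J-20$ | $-N+I+J-20$ | $-4$ |

All input low words are integers of magnitude below $N$, so the inputs are normalized. We take $(A,D)$ from one row and $(-B,C)$ from another, and use the notation of the proof of Theorem 4.2.

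- **Rows 1 and 2.** Both $f$ and $g$ are multiples of $8$, so Sloppy/N adds the products exactly. Accurate and Madd add an error $O(u^2R)=o(u^2)$. The total error is $(9+o(1))u^2$.
- **Rows 1 and 3, for Sloppy/U.** Here $f-g=-(5N+2I+J-28)$ is a tie, which rounds to $-(5N+2I+J-32)$. Thus $\epsilon=4$ and $\mathcal E\to12$.
- **Rows 4 and 5, for Algorithm 2.** The difference $f-g$ is the same as in the previous case, so $\mathcal E\to13$.
- **Rows 6 and 7, for Algorithm 3.** Here $f-g=2N-\frac52I+J+19$ is a tie, which rounds up by $1$. Thus $\mathcal E\to\frac{15}2$.

In each case $M\to2$, and $R$ is asymptotic to $2/I$ or $2u$, so $\kappa$ is finite and tends to infinity. The relative error divided by $\kappa u^2$ tends to $9/2$, $6$, $13/2$ and $15/4$, respectively. Any bound $(\alpha\kappa+\beta)u^2+O(\kappa u^3)$ forces $\alpha$ to be at least this limit, which proves the lower bounds in Theorem 4.2. ∎

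## References

[1] F. Stloukal and F. Jézéquel. Lord of the precision, the two floats: double-word arithmetic for complex numbers. arXiv:2611.08371, 2026.

[2] T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.* 18, 1971.

[3] M. Joldes, J.-M. Muller and V. Popescu. Tight and rigorous error bounds for basic building blocks of double-word arithmetic. *ACM Trans. Math. Softw.* 44(2), 2017.

[4] J.-M. Muller and L. Rideau. Formalization of double-word arithmetic, and comments on "Tight and rigorous error bounds for basic building blocks of double-word arithmetic". *ACM Trans. Math. Softw.* 48(1), 2022.

[5] D. K. Zhang and A. Aiken. Automatic verification of floating-point accumulation networks. *CAV*, 2025. arXiv:2505.18791.

[6] Y. Yang, X. Lyu, S. He, X. Lu, J. Qi and Z. Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.

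[7] D. E. Knuth. *The Art of Computer Programming*, vol. 2, 3rd ed., Section 4.2.2. Addison-Wesley, 1998.

[8] T. Kouya. Performance evaluation of branch-free fused multiply-add algorithms for multi-component-type multiple-precision floating-point arithmetic. arXiv:2607.11391, 2026.

[9] S. Graillat and V. Ménissier-Morain. Accurate summation, dot product and polynomial evaluation in complex floating point arithmetic. *Inform. and Comput.* 216, 2012.

[10] V. Lefèvre and J.-M. Muller. Accurate complex multiplication in floating-point arithmetic. *ARITH*, 2019.

[11] S. Graillat, J.-M. Muller and T. Ogita. Computing $ab+cd$ and other expressions with correct rounding in binary floating-point arithmetic. arXiv:2611.30415, 2026.

[12] A. H. Karp and P. Markstein. High-precision division and square root. *ACM Trans. Math. Softw.* 23(4), 1997.

[13] R. D. Skeel. Iterative refinement implies numerical stability for Gaussian elimination. *Math. Comp.* 35, 1980.
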